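# The Price of Undisclosed Training Lengths in Model Merging: Lower Bounds, a Majority Threshold, and Scaling Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fine-tuned experts are often shared without a record of how they were trained. Li et al. identify this as an obstacle to model merging, and their error bound for the merged model grows with the square of the longest training length. We determine how far any rule that sees only the weights can improve on such a bound. We consider experts trained by gradient descent on smooth convex tasks, of which a fraction $\alpha$ stop outside an intended range of lengths. (i) We find the minimax error up to absolute constants. The quadratic term is unavoidable when lengths are hidden and is absent when they are disclosed. At $\alpha\ge1/2$, no rule beats the pretrained model by more than a constant factor in the worst case. (ii) With $n$ samples per task, hiding the length of a single expert degrades the best rate from $O(n^{-1/2})$ to $\Theta(n^{-1/3})$. (iii) Perturbing the released weights by $\delta$ costs $O(\delta^2)$ under disclosure. Without disclosure, and for wide ranges of lengths, it costs $\delta^{p}$ up to a logarithmic factor. The exponent $p=1,\frac32,\frac74,\dots$ jumps each time $\alpha$ falls below a power of $1/2$.

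**Index Terms:** Model Merging, Minimax Lower Bounds, Excess Error, Hidden Hyperparameters, Self-Contracted Curves.

## I. Introduction

Model merging combines experts fine-tuned from one pretrained model by operating on their weights [2]–[5]. Li et al. [1] analyze it when the experts have different hyperparameters. Their excess error bound (Theorem 3 of [1]) contains a drift term of order

$$C\eta^2L^2\zeta^2K_{\max}^2. \tag{1}$$

Here $\eta$ is the learning rate, $L$ the smoothness, $\zeta$ the task heterogeneity, $C$ a Polyak–Łojasiewicz (PL) constant, and $K_{\max}$ the longest training length. They also observe that public checkpoints often come without their hyperparameters, but they do not quantify what this costs.

We connect these two points by asking: *how well can experts be merged when nobody says how long each was trained?* The rule may be non-linear, randomized and computationally unbounded.

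Weights carry some information about training length, because a gradient trajectory on a convex loss approaches each of its later points monotonically. Pairwise distances can therefore certify that certain experts were not stopped early. Our upper bounds use this information, and our lower bounds show that essentially no more is available.

- **A Tight Minimax Bound.** For a fixed fraction of mistuned experts, no rule improves the order of (1). This holds even under a global PL condition and when every other expert exactly minimizes the multi-task loss. A simple rule attains the lower bound.
- **A Slower Statistical Rate.** One under-trained expert of unknown identity forces the rate $n^{-1/3}$, even if all tasks have the same population risk.
- **A Staircase of Exponents.** For inexact weights, we determine the optimal exponent of the perturbation size for every fraction of mistuned experts.

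Table I summarizes the results.

**Table I.** Best worst-case error, for fixed $L$, $D$, $N$ and mistuned fraction $\alpha<1/2$. Training length is optimized in the first two rows.

| Source of error | Lengths disclosed | Lengths hidden |
|---|---|---|
| Task heterogeneity $\zeta\to0$ | $O(\zeta)$ | $\Theta(\zeta^{2/3})$ |
| Sample size $n\to\infty$ | $O(n^{-1/2})$ | $\Theta(n^{-1/3})$ |
| Weight perturbation $\delta\to0$, wide window | $O(\delta^2)$ | $\tilde\Theta(\delta^{2-2^{1-j}})$ for $2^{-j-1}\le\alpha<2^{-j}$ |

## II. Related Works

### A. Model Merging Methods

**Merging rules** include averaging [2], task arithmetic [3], TIES [4] and DARE [5]. Experiments show that their performance depends strongly on training duration [6], [7]. FedNova [8] corrects for unequal numbers of local steps, using normalizations that the clients compute from those numbers.

**Robust aggregation** tolerates arbitrary corrupted inputs, with an error governed by the spread of the honest ones [9], [10]. We borrow two ideas from distributed agreement. Repeated removal of the farthest pair is the Elim procedure of Dotan, Stern and Zohar [11]. Placing inputs at the vertices of a simplex is a classical impossibility argument [12].

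**Open Questions:** A mistuned expert is not an arbitrary vector, since it lies on a true training trajectory. The works above do not say whether this helps. Remark 3 shows that it can reduce a constant error to a vanishing one.

### B. Theoretical Advancement in Model Merging

Li et al. [1] combine on-average stability [13] with the analysis of [8]. Lower bounds for local SGD [14], [15] concern that particular algorithm. Recent lower bounds for merging derive from incompatible representations [16] or unobserved output curvature [17].

Our main geometric tool is self-contractedness. Proximal sequences are known to be self-contracted [18], and sufficiently regular strongly self-contracted curves are convex gradient trajectories [19]. Lemmas 1 and 3 are quantitative discrete counterparts of these two facts.

**Open Questions:** To our knowledge, no earlier bound isolates the error caused by not knowing the experts' training lengths. We do so by comparing rules with and without this knowledge on the same instances.

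## III. Problem Formulation

There are $N$ task losses $f_i:\mathbb R^d\to\mathbb R$. Their average is $f$, with minimum $f^*$. Starting from $x_i^0=x_0$, expert $i$ runs

$$x_i^{k+1}=x_i^k-\tfrac1L\nabla f_i(x_i^k)$$

for $K_i\ge1$ steps. It releases weights $y_i$ with $\|y_i-x_i^{K_i}\|\le\delta$. Unless stated otherwise, $\delta=0$.

**Definition 1 (Tuned experts).** Fix integers $3\le K_-\le K_+$. An expert is *tuned* if $K_i\in[K_-,K_+]$ and *mistuned* otherwise. It is *under-trained* if $K_i<K_-$.

**Definition 2 (Blind and informed rules).** A *blind rule* is a possibly randomized map from $(x_0,y_1,\dots,y_N)$ to a model $\hat x\in\mathbb R^d$. An *informed rule* also receives $K_1,\dots,K_N$. Both may depend on all parameters of the instance class.

**Excess Error.** We write $\mathcal E_{\rm blind}$ and $\mathcal E_{\rm informed}$ for the minimax values of $\mathbb E f(\hat x)-f^*$. The worst case is over all dimensions and all instances satisfying the assumptions below.

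## IV. Theoretical Analysis

We first state the assumptions and a lemma on trajectories. We then treat task heterogeneity, sampling error and perturbed weights in turn. All proofs are in the Appendix.

**Assumption 1 (Smooth convex tasks).** Each $f_i$ is convex and $L$-smooth, and $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le D$.

**Assumption 2 (Bounded heterogeneity).** $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $i$ and $x$.

**Assumption 3 (Few mistuned experts).** At most $q$ experts are mistuned, where $1\le q<N$. We write $\alpha=q/N$.

**Remark 1 (Role of the Assumptions).** Convexity is not assumed in [1]. It makes our lower bounds stronger, and our upper bounds need it. Mistuned experts may be trained for arbitrarily few or arbitrarily many steps.

**Lemma 1 (Three points on a trajectory).** Let $(x^k)$ be gradient descent with step $1/L$ on a convex $L$-smooth function $g$. For $0\le a<b\le c$, let $\Gamma=\|x^a-x^c\|^2-\|x^b-x^c\|^2$. Then

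$$\text{(i) } \Gamma\ge\frac{b-a}{c}\|x^a-x^c\|^2,\qquad \text{(ii) } \Gamma\ge\frac{\|x^a-x^b\|^2}{1+\ln b},\qquad \text{(iii) } \Gamma\ge\frac2L\big(g(x^a)-g(x^{c-1})\big).$$

### A. Excess Error under Task Heterogeneity

For the upper bound we assume

$$\zeta^2K_-K_+\le L^2D^2. \tag{2}$$

This ensures that every tuned expert has excess error $O(LD^2/K_-)$.

**(I) Upper Bound.** The rule *eliminate-and-average* removes a farthest pair of the remaining experts $q$ times, then averages the $N-2q$ survivors. Its only parameter is $q$.

**Theorem 1 (Upper Bound of Excess Error).** If $\alpha<1/2$ and (2) holds, eliminate-and-average satisfies

$$f(\hat x)-f^*\le\frac{14LD^2}{K_-}+39^2\alpha^2\min\Big\{LD^2,\frac{\zeta^2K_+^2}{L}\Big\}.$$

**(II) Lower Bound.** The second term cannot be avoided.

**Theorem 2 (Lower Bound for Every Blind Rule).** Let $\rho=\min\{D/36,\ \zeta K_+/L\}$ if $\alpha<1/2$, and $\rho=D/36$ otherwise. For every blind rule there is an instance with

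$$\mathbb E f(\hat x)-f^*\ge\alpha^2L\rho^2/32.$$

In this instance the losses are non-negative, $K_{\max}=K_+$, and every tuned expert exactly minimizes $f$. Moreover, $f-f^*\le\frac4L\|\nabla f\|^2$ everywhere.

**(III) Minimax Error.** The two bounds match.

**Theorem 3 (Tight Bound of Excess Error).** Under (2), and up to absolute constants,

$$\mathcal E_{\rm informed}\asymp\frac{LD^2}{K_-},\qquad
\mathcal E_{\rm blind}\asymp\begin{cases}\dfrac{LD^2}{K_-}+\alpha^2\min\Big\{LD^2,\dfrac{\zeta^2K_+^2}{L}\Big\},&\alpha<\frac12,\\[2mm] LD^2,&\alpha\ge\frac12.\end{cases}$$

The lower bounds do not require (2).

**Remark 2 (How Far the Bound of Li et al. Can Be Improved).** The instances of Theorem 2 satisfy the smoothness, variance, heterogeneity and PL assumptions of [1], with no gradient noise and $C=4/L$. At $\eta=1/L$, the term (1) has order $\zeta^2K_{\max}^2/L$. As long as $\zeta K_{\max}\le LD$, no blind rule reduces it by more than a factor of order $\alpha^2$. This includes TIES and DARE. An informed rule has zero error on the same instances.

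In the other direction, Theorem 1 gains the factor $\alpha^2$ for convex tasks. It also replaces $K_{\max}$ by $K_+$, so a minority of very long runs does not enter the bound.

**Remark 3 (Comparison with Robust Aggregation).** Take $\zeta=0$, $N=3q$ and $K_+=2K_-$. Theorem 1 gives error $O(LD^2/K_-)$. If the mistuned experts could instead release arbitrary vectors, every blind rule would have error $\Omega(LD^2)$ (Appendix, Step 2). Hence Theorem 1 cannot follow from a guarantee against arbitrary corruptions.

### B. Generalization with Finite Samples

In this subsection $f_i$ is the empirical risk of $n$ independent samples from task $i$, and every sample loss $\ell(\cdot;z)$ is convex and $L$-smooth. In place of Assumptions 1 and 2, all tasks have the same population risk $F$, with a minimizer within distance $D$ of $x_0$, and

$$\mathbb E\|\nabla\ell(x;z)-\nabla F(x)\|^2\le\sigma^2\quad\text{for all }x.$$

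Lengths are fixed before the data are drawn. The error is now $\mathbb EF(\hat x)-\min F$.

**Theorem 4 (Statistical Price of Hidden Lengths).** Let $K_-=K_+=K$, $\alpha<1/2$ and $V=\min\{LD^2,\ \sigma^2K^2/(Ln)\}$. Up to absolute constants,

$$\frac{LD^2}{K}+\frac{V}{N^2}\ \lesssim\ \mathcal E_{\rm blind}\ \lesssim\ \frac{LD^2}{K}+NV.$$

For $K\le n$, we have $\mathcal E_{\rm informed}\lesssim LD^2/K+\sigma^2K/(Ln)$.

The informed bound is the usual stability bound [13], [20], included for comparison.

### C. Excess Error for Perturbed Weights

Weights are often rounded or pruned before release. Unlike heterogeneity, this perturbation need not be small when training is short, and it leads to a different law.

**Theorem 5 (A Staircase of Exponents).** Let $\zeta=0$, $0<\delta\le D$ and $\alpha<1/2$. Define the integer $j\ge1$ and the exponent $p$ by

$$2^{-j-1}\le\alpha<2^{-j},\qquad p=2-2^{1-j}.$$

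There are constants $c_\alpha,C_\alpha>0$, depending only on $\alpha$, such that

$$\mathcal E_{\rm blind}\le C_\alpha LD^2\Big[\frac1{K_-}+(1+\ln K_+)^{p-1}\Big(\frac\delta D\Big)^p\Big].$$

If $\delta\le c_\alpha D$ and $K_+\ge K_-(D/\delta)^{6/\alpha}$, then also

$$\mathcal E_{\rm blind}\ge c_\alpha LD^2\Big[\frac1{K_-}+\Big(\frac\delta D\Big)^p\Big].$$

In contrast, $\mathcal E_{\rm informed}\le LD^2/K_-+L\delta^2$.

**Remark 4 (Why Powers of Two Appear).** Among experts of diameter $R$, a perturbation of size $\delta$ can hide the order of two experts at distance about $\sqrt{\delta R}$. A rule can pass to a cluster of that smaller diameter, but it may lose half of the experts in doing so. It can repeat this while the tuned experts remain a majority. The lower bound arranges the experts as the leaves of a binary tree, so that every halving is necessary.

## V. Quantitative Scaling Laws

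These laws follow by optimizing the bounds above. In the first two, $K_-=K_+=K$ and $\alpha<1/2$.

**1) Impact of Fine-Tuning Steps.** Let $\tau=\zeta/(LD)\in(0,\alpha^2]$. By Theorem 3, the best blind error over $K$ is $\Theta(LD^2(\alpha\tau)^{2/3})$, attained at $K\asymp(\alpha\tau)^{-2/3}$. An informed rule reaches $O(LD^2\tau)$ at $K\asymp1/\tau$. Hidden lengths thus create a reason to stop early that involves no overfitting.

**2) Impact of Dataset Size.** Fix $N,L,D$ and $\sigma>0$. By Theorem 4, the best blind error is $\Theta(n^{-1/3})$, attained at $K\asymp n^{1/3}$. Disclosure gives $O(n^{-1/2})$ at $K\asymp n^{1/2}$. The gap is already present for $q=1$.

**3) Impact of Release Precision.** For $1/4\le\alpha<1/2$, Theorem 5 has no logarithmic gap. With a wide window, error $\varepsilon LD^2$ requires $\delta/D=O(\varepsilon)$. Under disclosure, $\delta/D\asymp\sqrt\varepsilon$ suffices once $K_-\gtrsim1/\varepsilon$. Hiding the lengths therefore doubles the number of accurate digits needed.

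## VI. Conclusion

We determined what undisclosed training lengths cost in smooth convex model merging. They make the quadratic drift term of [1] unavoidable, slow the statistical rate, and amplify errors in the released weights. Publishing one integer per expert removes all three effects.

The upper bounds are proved for convex losses and full-batch descent with a common step size. Theorem 4 is not tight in $N$. Theorem 5 leaves a logarithmic gap for $\alpha<1/4$, and its lower bound uses worst-case perturbations and a wide window. The hard instances for blind rules contain severely under-trained experts, and a guaranteed minimum training length may reduce the price.

## Appendix

Dividing all losses by $L$, we assume $L=1$. Each lower bound is an average over a distribution of instances, so it also covers randomized rules.

### Preliminary Lemmas

We use three standard facts [21], [22]. Let $g$ be convex and 1-smooth, and let $T=I-\nabla g$.

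- **(G1)** $T$ is non-expansive, and $g(T^kx)-g(u)\le\|x-u\|^2/(2k)$ for every $u$.
- **(G2)** $g(x)-\min g\le2(g(u)-\min g)+\|x-u\|^2$. This follows from smoothness and $\|\nabla g(u)\|^2\le2(g(u)-\min g)$.
- **(G3)** The convex 1-smooth functions are exactly the Moreau envelopes $\operatorname{env}\Phi(x)=\min_u\{\Phi(u)+\frac12\|x-u\|^2\}$ of closed proper convex functions $\Phi$. For $g=\operatorname{env}\Phi$, the minimizing $u$ is $Tx=\operatorname{prox}_\Phi x$, characterized by $x-u\in\partial\Phi(u)$. The functions $g$ and $\Phi$ have the same minimum and minimizers.

A function specified only on a convex set is $+\infty$ outside it. Let $h$ be the envelope of $t\mapsto t_+$. It equals $0$, $t^2/2$ and $t-\frac12$ on $(-\infty,0]$, $[0,1]$ and $[1,\infty)$ respectively, and it is convex and non-decreasing. The envelope of $u\mapsto\langle v,u-P\rangle_+$ is $\|v\|^2h(\langle v,u-P\rangle/\|v\|^2)$.

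**Proof of Lemma 1.** Write $g=\operatorname{env}\Phi$, $\Delta_t=x^{t+1}-x^t$ and $d_t=\|x^t-x^c\|$. Since $-\Delta_t\in\partial\Phi(x^{t+1})$, we have $\Phi(x^t)-\Phi(x^{t+1})\ge\|\Delta_t\|^2$. For $t<c$,

$$\begin{aligned}d_t^2-d_{t+1}^2&=\|\Delta_t\|^2+2\langle\Delta_t,x^c-x^{t+1}\rangle\\&\ge\|\Delta_t\|^2+2\big(\Phi(x^{t+1})-\Phi(x^c)\big)\ \ge\ \sum_{s=t}^{c-1}\|\Delta_s\|^2.\end{aligned} \tag{3}$$

The last sum is at least $d_t^2/(c-t)$. Hence $d_b^2\le d_a^2(c-b)/(c-a)$, which gives (i).

Summing (3) over $a\le t<b$ gives $\Gamma\ge\sum_{s=a}^{b-1}(s-a+1)\|\Delta_s\|^2$. Cauchy–Schwarz then gives (ii).

At $t=a$, the first lower bound in (3) equals $2(g(x^a)-\Phi(x^c))$. Since $\Phi(x^c)\le g(x^{c-1})$ and $d_b\le d_{a+1}$, we obtain (iii). ∎

The next lemma lets different trajectories start from one pretrained model, so that $x_0$ reveals nothing about the instance.

**Lemma 2 (Common initialization).** Let $\Phi$ be a closed convex function on a Euclidean space $W$, with minimum $0$ and domain inside the ball of radius $r$ about $0$. Let $w$ satisfy $\Phi(w)\le4r^2$. Then there is a convex 1-smooth $\varphi$ on $\mathbb R\times W$ such that:

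1. $\min\varphi=0$, attained within distance $9r$ of $x_0=(8r,0)$;
2. $\varphi(s,u)\ge s^2/4+\operatorname{env}\Phi(u)$;
3. gradient descent from $x_0$ satisfies $x^{k+1}=(0,\operatorname{prox}_\Phi^k w)$ for all $k\ge1$.

*Proof.* Define

$$\Psi_0(s,u)=rs+\Phi(u)\quad(0\le s\le r),\qquad \psi(s,u)=\Phi(w)+r^2+7r(s-r)-\langle w,u-w\rangle.$$

Let $\Psi=\max\{\Psi_0,\psi\}$ and $\varphi=\operatorname{env}\Psi$. For $\|u\|\le r$ we have $\psi(0,u)\le(4+1-7+2)r^2=0$. Thus $\Psi=\Psi_0$ on $\{s=0\}$, which gives 1. Property 2 follows from $\Psi\ge s^2/2+\Phi(u)$.

At $(r,w)$ we have $\psi=\Psi_0$, so $(7r,-w)\in\partial\Psi(r,w)$. Hence $x^1=(r,w)$. For $s\in[0,r]$, we have $\operatorname{prox}_{\Psi_0}(s,u)=(0,\operatorname{prox}_\Phi u)$. Since $\Psi\ge\Psi_0$ with equality at that point, it is also $\operatorname{prox}_\Psi(s,u)$. This gives 3. ∎

**Lemma 3 (Realizing a polygon).** Let $P_1,\dots,P_m$ have pairwise distances in $[\delta,D]$, and suppose that

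$$\langle P_{l+1}-P_l,\ P_k-P_{l+1}\rangle\ge\delta^2\quad\text{whenever }k>l+1. \tag{4}$$

Let $n_1,\dots,n_{m-1}$ be positive integers with $n_{l+1}\ge2(D/\delta)^2n_l$. Set

$$g_l=\frac{P_l-P_{l+1}}{n_l},\qquad c_l=\sum_{i=l}^{m-1}n_i\|g_i\|^2,\qquad \psi_l(u)=c_{l+1}+\langle g_l,u-P_{l+1}\rangle.$$

Then $\Phi=\max\{0,\psi_1,\dots,\psi_{m-1}\}$ vanishes at $P_m$ and has subgradient $g_l$ throughout the segment $[P_l,P_{l+1}]$. Consequently, proximal iteration moves from $P_l$ to $P_{l+1}$ in $n_l$ equal steps.

*Proof.* We claim that $\psi_l(P_k)\le c_k$ for all $k$. Equality holds for $k\in\{l,l+1\}$. For $k>l+1$, (4) gives

$$\psi_l(P_k)\le2D^2/n_{l+1}-\delta^2/n_l\le0.$$

For $k<l$,

$$\psi_l(P_k)\le c_l+D^2/n_l\le c_l+\delta^2/n_{l-1}\le c_{l-1}\le c_k.$$

Hence $\Phi(P_k)=c_k$. By convexity, $\Phi=\psi_l$ on $[P_l,P_{l+1}]$. The last assertion follows from (G3). ∎

### Step 1: Upper Bound of Excess Error (Theorem 1)

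Let $(x^k)$ be gradient descent on $f$. Non-expansiveness gives

$$\|x_i^k-x^k\|\le\zeta k,\qquad\|x^k-x^*\|\le D. \tag{5}$$

Since $f-f_i$ is $\zeta$-Lipschitz, (G1) applied to $f_i$ gives

$$f(y_i)-f^*\le\frac{D^2}{2K_i}+\zeta\|y_i-x^*\|.$$

By (2), both $\zeta D$ and $\zeta^2K_+$ are at most $D^2/K_-$. So the convex set $S=\{f\le f^*+7D^2/K_-\}$ contains every $y_i$ with

$$K_i\ge K_-/2\quad\text{and}\quad\|y_i-x^*\|\le3(D+\zeta K_+). \tag{6}$$

By (5), tuned experts lie within $D+\zeta K_+$ of $x^*$, so they belong to $S$.

Let $a$ be a mistuned survivor. At most $q-1$ mistuned experts were removed, so some removed pair $(b,c)$ consists of tuned experts. Order it so that $K_b\le K_c$. This pair was farthest while $a$ was present, so

$$\|y_a-y_c\|\le\|y_b-y_c\|. \tag{7}$$

This gives the second condition in (6). Thus $y_a\in S$ if $K_a\ge K_-/2$.

Otherwise $K_a<K_b/2$. Consider the trajectory of expert $c$, and let $d_a=\|x_c^{K_a}-y_c\|$ and $d_b=\|x_c^{K_b}-y_c\|$. Lemma 1(i) gives $d_b^2\le d_a^2(1-K_b/(2K_c))$. Combining this with (5) and (7),

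$$\frac{K_b}{4K_c}\,d_a\le d_a-d_b\le2\zeta(K_a+K_b)\le3\zeta K_b.$$

Hence $d_a\le12\zeta K_+$ and $\|y_a-y_c\|\le13\zeta K_+$. Also $\|y_a-x^*\|\le D+\zeta K_-\le2D$.

In all cases, $\operatorname{dist}(y_a,S)\le13\min\{D,\zeta K_+\}$. The mistuned fraction of the survivors is at most $\min\{1,q/(N-2q)\}\le3\alpha$. By convexity, their average is within $39\alpha\min\{D,\zeta K_+\}$ of $S$. Now apply (G2). ∎

### Step 2: Lower Bounds (Theorems 2 and 3, Remark 3)

**The observed weights.** Let $m=\lceil N/q\rceil$, so that $2\le m\le2/\alpha$. Divide the experts as evenly as possible into $m$ groups. Group $l$ has at most $q$ members and forms a fraction $\pi_l\ge1/(2m)$ of the experts. In $\mathbb R^m$, set

$$v_l=\frac{e_l}{\sqrt{\pi_l}}-\sum_{i=1}^m\sqrt{\pi_i}\,e_i,\qquad Y_l=\frac{\rho\,v_l}{\sqrt{2m}}.$$

Then $\sum_l\pi_lv_l=0$, $\|v_l\|^2=1/\pi_l-1\le2m$, and $\langle v_l,v_k\rangle=-1$ for $l\ne k$. In particular, $\|Y_l\|\le\rho$. For each $k$ we build an instance in which only group $k$ is mistuned and every group $l$ releases $(0,Y_l)$.

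**Instance $k$.** Let $u_k=v_k/\|v_k\|$. Then $\langle Y_l,u_k\rangle$ has a common value $-\beta_k$ for all $l\ne k$, where $\beta:=\rho/(2m)\le\beta_k\le\rho$. Put $G=\|Y_k\|+\beta_k\le2\rho$. Apply Lemma 2 with $W=\mathbb R$, $r=4\rho$ and

$$\Phi(t)=G(t+\beta_k)\ \text{ on }[-\beta_k,\,2G-\beta_k],\qquad w=2G-\beta_k.$$

The trajectory of the resulting $\varphi$ is at $(0,\|Y_k\|)$ after two steps, and at $(0,-\beta_k)$ from the third step on.

Write points of $\mathbb R\times\mathbb R^m$ as $(s,tu_k+z)$ with $z\perp u_k$. Let $Z_l$ be the component of $Y_l$ orthogonal to $u_k$. Each expert $i$ in group $l$ receives the loss

$$f_i=\varphi(s,t)+\tfrac12(\|z\|-\rho)_+^2-\langle Z_l,z\rangle/K_++\rho^2.$$

These losses are convex, 1-smooth and non-negative. The linear terms average to zero, so a minimizer of $f$ lies within $9r\le D$ of $x_0=(32\rho,0)$. If $\alpha<1/2$, the heterogeneity is at most $\rho/K_+\le\zeta$. If $\alpha\ge1/2$, then $m=2$ and $v_1,v_2$ are collinear, so all tasks coincide.

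Train group $k$ for two steps and the other groups for $K_+$ steps. In group $l$, the variable $z$ moves by $Z_l/K_+$ per step and stays in the ball of radius $\rho$. Since $Z_k=0$, every group $l$ releases $(0,Y_l)$.

**The error.** Since $\Phi(t)\ge\beta(t+\beta)_+$, an output $(s,u)$ has error at least $\beta^2h(1+\langle u,u_k\rangle/\beta)$ in instance $k$. Draw $k$ with probability proportional to $\pi_k\|v_k\|$, so that $\mathbb Eu_k=0$. The observations do not depend on $k$. By Jensen's inequality, the average error is at least

$$\beta^2h(1)=\frac{\rho^2}{8m^2}\ge\frac{\alpha^2\rho^2}{32}.$$

**The PL condition.** The set $X=\{s=0,\ t=-\beta_k,\ \|z\|\le\rho\}$ consists of minimizers of $f$ and contains all tuned experts. From $\Phi(t)\ge(t+\beta_k)^2/2$ and Lemma 2 we get $f-f^*\ge\operatorname{dist}(\cdot,X)^2/4$. Convexity gives $f-f^*\le\|\nabla f\|\operatorname{dist}(\cdot,X)$. Together these give $f-f^*\le4\|\nabla f\|^2$, which completes the proof of Theorem 2. ∎

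**Proof of Theorem 3.** An informed rule can output a tuned expert, whose error is at most $7D^2/K_-$ by Step 1. A blind rule can output $x_0$, whose error is at most $D^2/2$. Given Theorems 1 and 2, it remains to prove a lower bound of order $D^2/K_-$ for informed rules, which then also holds for blind rules.

Let $x_0=0\in\mathbb R$ and $v=D/(3K_-)$. Give every task the loss $\operatorname{env}(v|\cdot-\theta|)$, with $\theta$ uniform on $\{D/3,D\}$. After $K_-$ steps, all experts are at $D/3$ for both values of $\theta$. Every $x$ has $\mathbb E|x-\theta|\ge D/3$, so its average error is

$$\mathbb E\,v^2h(|x-\theta|/v)\ge v^2h(K_-)\ge\frac{D^2}{18K_-}.\qquad∎$$

**Proof of Remark 3.** Let three groups of size $q$ release $(0,Y_1),(0,Y_2),(0,Y_3)$, where the $Y_l$ form an equilateral triangle centered at $0$ with circumradius $\rho=D/27$. Choose the arbitrary group uniformly, and call the other two vertices $Y'$ and $Y''$. Set

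$$v=(Y'-Y'')/K_-,\qquad w=Y'+(K_--1)v,\qquad \Phi(u)=\langle v,u-Y''\rangle\ \text{ on }[Y'',w].$$

Lemma 2 with $r=3\rho$ gives a trajectory that reaches $(0,Y')$ at step $K_-$ and $(0,Y'')$ at step $2K_-$. The error of $(s,u)$ is at least half the squared distance from $u$ to the line $Y'Y''$. The signed distances from $u$ to the three sides sum to $3\rho/2$, so the average error is at least $\rho^2/8$. ∎

### Step 3: Generalization with Finite Samples (Theorem 4)

**Blind upper bound.** As in [23], we compare with gradient descent $(x^k)$ on $F$. For a tuned expert, non-expansiveness gives

$$\|y_i-x^K\|\le\sum_{k<K}\|\nabla f_i(x^k)-\nabla F(x^k)\|.$$

The points $x^k$ are deterministic, so $\mathbb E\|y_i-x^K\|^2\le K^2\sigma^2/n$. By (7), every survivor of elimination is within $3\max_{i\text{ tuned}}\|y_i-x^K\|$ of $x^K$. By (G1) and (G2), their average has expected error at most $D^2/K+9NK^2\sigma^2/n$. Outputting $x_0$ gives the alternative bound $D^2/2$.

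**Informed upper bound.** Output a tuned expert $y$. Fix one of its samples $z$, and let $\bar y$ be the result of training with $\ell(\cdot;z)$ replaced by $F$. This modified trajectory is independent of $z$, so the same comparison gives $\mathbb E\|y-\bar y\|^2\le K^2\sigma^2/n^2$.

The function $\psi=F-\ell(\cdot;z)$ satisfies $\mathbb E\psi(\bar y)=0$ and

$$\psi(y)\le\psi(\bar y)+\langle\nabla\psi(\bar y),y-\bar y\rangle+\tfrac12\|y-\bar y\|^2.$$

Hence $\mathbb E\psi(y)\le K\sigma^2/n+K^2\sigma^2/(2n^2)$. Averaging over the samples bounds the generalization gap by the same quantity. By (G1), the optimization error relative to a minimizer of $F$ adds at most $D^2/(2K)$.

**Lower bound.** The term $D^2/K$ follows from Step 2. For the other term, let $\sigma>0$ and $\rho=\min\{D/36,\ K\sigma/\sqrt n\}$. Work in $\mathbb R\times(W_1\oplus\dots\oplus W_N)$, where each $W_i$ has dimension $d_0$. Let $\xi_i\sim\mathcal N(0,\rho^2I/d_0)$ be independent vectors in $W_i$. Choose $d_0$ so large that the event

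$$\Omega=\{\rho/2\le\|\xi_i\|\le2\rho\text{ for all }i\}$$

has probability at least $1/2$.

To draw an instance, choose $k$ uniformly and draw $\xi_k$. Let $u_k=\xi_k/\|\xi_k\|$ and $G=\min\{\|\xi_k\|,2\rho\}$. Apply Lemma 2 with $r=4\rho$, $\Phi(t)=Gt$ on $[0,2G]$, and $w=2G$. In the coordinates $(s,tu_k+z)$ with $z\perp u_k$, set

$$F=\varphi(s,t)+\tfrac12(\|z\|-2\rho)_+^2.$$

Task $k$ has the deterministic loss $F$ and is trained for two steps. Each task $i\ne k$ is trained for $K$ steps on sample losses $F-\langle\omega,z\rangle$, where $\omega\sim\mathcal N(0,n\rho^2I/(K^2d_0))$ in $W_i$. The gradient variance is $n\rho^2/K^2\le\sigma^2$.

For $i\ne k$, realize $\xi_i$ as $K$ times the sample mean of $\omega$. Then $(\xi_1,\dots,\xi_N)$ has the stated law and is independent of $k$. On $\Omega$, every expert releases $y_i=(0,\xi_i)$.

Finally, apply an independent Haar-distributed orthogonal map $U$, centered at $x_0$, to the whole instance. Let $\hat x$ be the rule's output mapped back by $U^{-1}$. Condition on values of the $\xi_i$ in $\Omega$. Then $\hat x$ is independent of $k$.

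Let $Q$ be the reflection in the affine hull of $x_0,y_1,\dots,y_N$. The maps $UQ$ and $U$ have the same law and produce the same observations, so $Q\hat x$ has the same law as $\hat x$. By convexity, replacing $\hat x$ by $(\hat x+Q\hat x)/2$ does not increase the expected error.

This point lies in the affine hull, so it equals $\lambda_0x_0+\sum_{i\ge1}\lambda_iy_i$ with $\sum_{i=0}^N\lambda_i=1$. By Lemma 2, its error is at least

$$16r^2\lambda_0^2+\|\xi_k\|^2h(\lambda_k)\ge\tfrac{\rho^2}4\big(h(\lambda_0)+h(\lambda_k)\big).$$

By Jensen's inequality, the average over $k$ is at least

$$\frac{\rho^2}{4N}\sum_{i=0}^Nh(\lambda_i)\ge\frac{\rho^2}{8N(N+1)}.$$

Since $\Pr(\Omega)\ge1/2$, the theorem follows. ∎

### Step 4: Upper Bound for Perturbed Weights (Theorem 5)

Since $\zeta=0$, all experts lie on one trajectory $(x^k)$. Write $X_i=x^{K_i}$ and $H=1+\ln K_+$. The informed bound follows from (G1) and (G2).

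Call a non-empty set $I$ of experts *$(\mu,R)$-good* if both of the following hold:

- its released weights have diameter at most $R$, where $R\ge\delta$;
- it contains either no under-trained expert or at least $\mu$ tuned experts.

The set of all experts is $(N-q,4D)$-good.

**Full elimination.** Remove farthest pairs from a good set $I$ until it is empty. Treat a final single expert as a pair with itself. Let $a$ belong to the last pair. Then every pair $(b,c)$, ordered so that $K_b\le K_c$, satisfies (7). Therefore

$$\|X_a-X_c\|^2-\|X_b-X_c\|^2\le4\delta(2R+4\delta)\le24\delta R. \tag{8}$$

If $I$ contains at least $\mu$ tuned experts, then at least $(\mu-q)/2$ pairs consist only of tuned experts. We call these *tuned pairs*.

**Shrinking a good set.** Let $M=\lfloor1/(2^{-j}-\alpha)\rfloor+1$ and $r_0=7\sqrt{H\delta R}$. Among the radii $r_0+4\delta i$ with $0\le i<M$, choose $r$ such that the shell

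$$r<\|y-y_a\|\le r+4\delta$$

contains at most $N/M$ experts of $I$. Let $I'=\{i\in I:\|y_i-y_a\|\le r\}$. This set is computed from the released weights alone. We claim that it is $(\mu',R')$-good, with

$$\mu'=\frac{\mu-q}2-\frac NM,\qquad R'=22M\sqrt{H\delta R}.$$

The set contains $a$, and its diameter is at most $2(r_0+4M\delta)\le R'$. Suppose that it contains an under-trained expert $l$. Then $I$ has at least $(\mu-q)/2$ tuned pairs. Consider one such pair $(b,c)$.

*First case: $K_a\le K_b$.* By (8) and Lemma 1(ii), $\|y_a-y_b\|\le\sqrt{24H\delta R}+2\delta\le r_0$.

*Second case: $K_a>K_b$.* Then $K_l<K_b<K_a$, so Lemma 1 gives $\|X_b-X_a\|\le\|X_l-X_a\|$. Hence $\|y_b-y_a\|\le r+4\delta$.

In both cases $b$ lies in $I'$ or in the shell. This proves the claim.

**The rule.** Shrink $j-1$ times, starting from the set of all experts. Since $\mu'+q=(\mu+q)/2-N/M$, the final set is $(\mu,R)$-good with

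$$\mu+q\ge2^{1-j}N-\frac{2N}M>2q,\qquad R=(484M^2H\delta)^{p-1}(4D)^{2-p}.$$

Run full elimination once more and output $y_a$.

If $K_a\ge K_-$, then $f(X_a)-f^*\le D^2/(2K_-)$. Otherwise the final set contains an under-trained expert, and so it has a tuned pair, because $\mu>q$. Then (8), Lemma 1(iii) and (G1) give

$$f(X_a)-f^*\le\frac{D^2}{K_-}+12\delta R.$$

Applying (G2) to pass from $X_a$ to $y_a$ completes the proof. ∎

### Step 5: Lower Bound for Perturbed Weights (Theorem 5)

The term $D^2/K_-$ follows from Step 2. Set

$$m=2^{j+1},\qquad\epsilon=\frac\delta{4m^2},\qquad R_0=\frac D{27},\qquad R_{i+1}^2=\frac{\epsilon R_i}5.$$

Then $R_j^2=(\epsilon/5)^pR_0^{2-p}$. If $\delta/D$ is small enough in terms of $j$, then $R_j\ge m\delta$ and $R_{i+1}\le R_i/3$ for $i<j$. It suffices to prove a lower bound of $2R_j^2/(9m^2)$.

**The observed weights.** Let $W$ have an orthonormal basis $e_v$ indexed by the sign strings $v$ of length at most $j$. For a leaf $s=(s_0,\dots,s_j)\in\{\pm1\}^{j+1}$, let $s|i$ be its prefix of length $i$. Define

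$$Y_s=\sum_{i=0}^jR_is_i\,e_{s|i},\qquad\lambda_s(u)=\frac1m+\sum_{i=0}^j\frac{2^is_i}{mR_i}\langle u,e_{s|i}\rangle.$$

Direct substitution gives $\lambda_s(Y_s)=1$, $\lambda_s(Y_{s'})=0$ for $s'\ne s$, and $\sum_s\lambda_s\equiv1$.

Since $N\le mq$, we can divide the experts into $m$ groups of size at most $q$, some possibly empty. Group $s$ will release $(0,Y_s)$ in every instance.

Number the leaves $1,\dots,m$ lexicographically, with $+$ before $-$. Let $\mathbf 1=\sum_ve_v$. If leaves $a<b$ first differ at position $i$, then

$$4R_i^2\le\|Y_a-Y_b\|^2\le5R_i^2,\qquad\langle Y_a-Y_b,\mathbf 1\rangle\ge R_i. \tag{9}$$

We first build an instance in which group 1 is mistuned.

**Perturbing the leaves.** For $l\ge2$, let $P_l=Y_l-\epsilon l\mathbf 1$. Take $2\le a<b<c$, and suppose that $a$ and $c$ first differ at position $i$. Then $i<j$. The distance between two leaves depends only on where they first differ. Hence one of the sides $Y_aY_b$ and $Y_bY_c$ has the same length as $Y_aY_c$, and the other has squared length at most $5R_{i+1}^2$. It follows that

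$$\langle Y_b-Y_a,Y_c-Y_b\rangle\ge-\tfrac52R_{i+1}^2.$$

Expanding the perturbation and using (9),

$$\langle P_b-P_a,P_c-P_b\rangle\ge-\tfrac52R_{i+1}^2+\epsilon\langle Y_a-Y_c,\mathbf 1\rangle\ge\tfrac52R_{i+1}^2\ge\delta^2. \tag{10}$$

**The first vertex.** Let $\theta=1/(2m)$, $\Lambda=\lambda_1+\theta\lambda_2$ and $\kappa=4R_j^2/(1-\theta)$. Define

$$g=\kappa\nabla\Lambda,\qquad P_1=P_2+g.$$

All coordinates of $g$ are non-negative. Its component along $Y_1-Y_2$ is exactly $Y_1-Y_2$, which has length $2R_j$. The remaining part has norm at most $\kappa(1+\theta)/(2R_{j-1})\le\epsilon$. Thus $2R_j\le\|g\|\le3R_j$, and $\|P_l-Y_l\|\le\delta/2$ for every $l$, including $l=1$.

Since $\Lambda(Y_2)=\theta$ and $\Lambda(Y_k)=0$ for $k\ge3$,

$$\langle P_2-P_1,P_k-P_2\rangle=\kappa\theta+\epsilon(k-2)\langle g,\mathbf 1\rangle\ge\frac{2R_j^2}m\ge\delta^2.$$

Together with (10), this proves (4). By (9), the pairwise distances of the $P_l$ lie in $[\delta,D]$.

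**The loss and the lengths.** Let $B=\lceil2D^2/\delta^2\rceil\le(D/\delta)^3$. Apply Lemma 3 with $n_1=1$ and $n_l=K_-B^{l-1}$ for $l\ge2$. Then $g_1=g$, and $w=P_1+g$ satisfies $\operatorname{prox}_\Phi w=P_1$.

Restrict $\Phi$ to the ball of radius $r=D/9$, which contains $w$ and all the $P_l$. This preserves the subgradients used above. On this ball $\Phi$ is $2r$-Lipschitz and vanishes at $P_m$, so $\Phi(w)\le4r^2$. Give every task the loss $\varphi$ from Lemma 2. Its trajectory has $x^2=(0,P_1)$ and $x^3=(0,P_2)$. Assign lengths as follows.

- Group 1 runs for two steps and stops at $(0,P_1)$.
- Group 2 runs for $K_-$ steps and stops within $D/B\le\delta/2$ of $(0,P_2)$.
- Group $l\ge3$ runs for $3+n_2+\dots+n_{l-1}$ steps and stops at $(0,P_l)$.

All lengths except that of group 1 lie in $[K_-,K_-B^m]$. This interval is inside $[K_-,K_+]$, because $3m<6/\alpha$. Each group $l$ stops within $\delta$ of $(0,Y_l)$, so it may release that point.

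Since $\Phi(u)\ge\langle g,u-P_2\rangle_+$ and $\langle g,u-P_2\rangle\ge\kappa(\Lambda(u)-\theta)$, an output with $W$-component $u$ has error at least

$$\|g\|^2\,h\Big(\frac{\kappa(\Lambda(u)-\theta)}{\|g\|^2}\Big). \tag{11}$$

**Symmetrization.** Write $\odot$ for the coordinatewise product of sign strings. For each leaf $s$, define an isometry of $W$ by $e_v\mapsto s_i\,e_{v\odot(s|i)}$, where $i$ is the length of $v$. It sends $Y_{s'}$ to $Y_{s'\odot s}$.

Transporting the loss and the lengths by this isometry gives an instance with the same $x_0$ and the same released weights, in which group $s$ is mistuned. In (11), $\Lambda$ becomes $\lambda_s+\theta\lambda_{\bar s}$, where $\bar s$ is $s$ with its last sign reversed.

For uniform $s$ and any $u$, the mean of $\lambda_s(u)+\theta\lambda_{\bar s}(u)-\theta$ is $(1+\theta)/m-\theta\ge1/(2m)$. By Jensen's inequality, the average error of every output is at least

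$$\|g\|^2\,h\Big(\frac{2R_j^2}{m\|g\|^2}\Big)=\frac{2R_j^4}{m^2\|g\|^2}\ge\frac{2R_j^2}{9m^2}.\qquad∎$$
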